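\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for the regularized quasi-monotone method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the last-iterate bound of Kungurtsev
and Shikhman~\cite{KS} for stochastic composite convex minimization. It consists
of one induction, whose step is a chain of four inequalities valid for every
realization of the samples, followed by one expectation. The bound is obtained in
its original generality and with its original constants, without conjugate
functions or regret bounds.
\end{abstract}

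\section{Introduction}

The quasi-monotone subgradient method of Nesterov and Shikhman~\cite{NS} attains
the optimal rate of nonsmooth convex minimization at the very points where
subgradients are evaluated. Kungurtsev and Shikhman~\cite{KS} extended this
guarantee to composite objectives and stochastic subgradients. Their proof, which
builds on~\cite{LWY}, rests on the Lipschitz continuity of the gradient of a
conjugate function. The conjugate enters a Lyapunov function, whose expected
increment is estimated in four parts and whose initial value needs a separate
argument. In this note we prove their theorem directly. We add a suitable random
constant to the regularized linear model kept by the method, and check in four
lines that the resulting function lies everywhere above the scaled objective value
of the last iterate. Its expectation at a solution is the required bound.

Two lines of earlier work are close to ours. The shortest route to bounds of this
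type that we know in the literature goes through online learning. One first proves
the anytime online-to-batch conversion of Cutkosky~\cite{Cut}, in a composite form
as in Joulani et al.~\cite{JRGS}, which bounds the error by a regret. The regret of
follow-the-regularized-leader is then reduced to stability terms by a second
telescoping argument, and these are bounded by strong convexity, see
McMahan~\cite{McM}. From this line we borrow two ideas: applying Jensen's inequality
to a convex model of the objective~\cite[Theorem~2]{Cut}, and treating a point as an
approximate minimizer of the function that already contains the next
subgradient~\cite{McM}. The second line is that of estimate sequences. Our
induction hypothesis is a random version of the one in~\cite{NS}, see also the
duality-free treatment in~\cite{IF}. In these analyses of the quasi-monotone method
there is neither noise nor a regularizer, and the forecast minimizes the preceding
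estimate function, which is no longer true for the method of~\cite{KS}. Estimate
inequalities that hold for every realization appear, for another method and with a
considerably longer proof, in~\cite[Lemmas~3.1 and~3.2]{DG}.

Thus the theorem and the elementary inequalities used below are known. What we add
is an arrangement that needs fewer steps. The usual noise term, centered at the
forecast as in~\cite{Cut}, is made part of the estimate function. It then vanishes
at the only point where the induction hypothesis is used. One induction replaces
both the conversion theorem and the regret decomposition. It needs no separate
estimate for the regularizer or for the first iteration, and it also supplies the
lower bound that justifies taking expectations.

\section{Regularized quasi-monotone method}

We recall the setting of~\cite{KS}. The problem to be solved is
\begin{equation}\label{eq:problem}
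  \min_x\; F(x)=\bar f(x)+g(x),
\end{equation}
with closed convex functions $\bar f,g:\R^n\to\R\cup\{+\infty\}$. The loss
$\bar f(x)=\E[f(x,\xi)]$ is accessed through a measurable oracle $w(x,\xi)$ of
finite variance, whose mean over $\xi$ belongs to $\partial\bar f(x)$. Fix any norm
$\|\cdot\|$, with dual norm $\|\cdot\|_*$. A function $h$ is called $\mu$-strongly
convex if
\[
  h(\alpha x+(1-\alpha)y)\le\alpha h(x)+(1-\alpha)h(y)
  -\frac{\mu}{2}\alpha(1-\alpha)\|x-y\|^2
\]
for all $x,y$ in its domain and all $\alpha\in[0,1]$. The regularizer $g$, the
prox-function $\Psi:\R^n\to\R\cup\{+\infty\}$ and the control parameters are
subject to the following conditions:
\begin{itemize}
  \item[(i)] $g$ is $\sigma$-strongly convex with $\sigma\ge0$, so that plain
  convexity is allowed.
  \item[(ii)] On $\dom g$, the function $\Psi$ is nonnegative and $\beta$-strongly
  convex with $\beta>0$.
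  \item[(iii)] The numbers $a_k$ and $\gamma_k$ are positive, and
  $\gamma_{k+1}\ge\gamma_k$ for $k\ge0$.
\end{itemize}
With $A_k=a_0+\dots+a_k$, the method repeats steps 1--4 below for $k=0,1,\dots$
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|ll|}
\hline
\multicolumn{2}{|c|}{\textbf{Regularized Quasi-Monotone Method (RQM)} \cite{KS}}\\
\hline
\textbf{0.} & Start from $s_{-1}=0$ and
              $x_0=\argmin_x\{A_0g(x)+\gamma_0\Psi(x)\}$.\\
\textbf{1.} & Draw $\xi_k$ independently of the earlier samples.\\
\textbf{2.} & Put $w_k=w(x_k,\xi_k)$ and $s_k=s_{k-1}+a_kw_k$.\\
\textbf{3.} & Find the forecast
   $x_k^+=\argmin_x\{\langle s_k,x\rangle+A_{k+1}g(x)+\gamma_{k+1}\Psi(x)\}$.\\
\textbf{4.} & Move to $x_{k+1}=(A_kx_k+a_{k+1}x_k^+)/A_{k+1}$.\\
\hline
\end{tabular}
\end{center}
As in~\cite{KS}, it is understood that the method can be run: the minima are
attained and the oracle is available at each iterate. In particular, $\bar f(x_k)$
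is finite. All iterates and forecasts lie in the convex set
$Q=\dom g\cap\dom\Psi$.

To treat the first iteration like the others, we write $z_0=x_0$ and
$z_k=x_{k-1}^+$ for $k\ge1$, and we put $A_{-1}=\gamma_{-1}=0$ and $x_{-1}=x_0$.
Steps 0, 3 and 4 then say that, for every $k\ge0$,
\begin{gather}
  z_k=\argmin_{x\in Q}\{\langle s_{k-1},x\rangle+A_kg(x)+\gamma_k\Psi(x)\},
  \label{eq:z}\\
  A_kx_k=A_{k-1}x_{k-1}+a_kz_k. \label{eq:avg}
\end{gather}
Both $x_k$ and $z_k$ are determined by $\xi_0,\dots,\xi_{k-1}$. So is the mean
$\bar w_k\in\partial\bar f(x_k)$ of $w_k$ over $\xi_k$.

\section{Convergence analysis}

We need one standard fact. If $h:Q\to\R$ is $\mu$-strongly convex with $\mu>0$,
and $z$ minimizes $h-\langle v,\cdot\rangle$ on $Q$, then
\begin{equation}\label{eq:near}
  h(x)\ge h(z)-\frac{\|v\|_*^2}{2\mu},\qquad x\in Q.
\end{equation}
Indeed, for $\tilde h=h-\langle v,\cdot\rangle$ and $\alpha\in(0,1)$ we have
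\[
  0\le\frac{\tilde h(\alpha x+(1-\alpha)z)-\tilde h(z)}{\alpha}
  \le\tilde h(x)-\tilde h(z)-\frac{\mu}{2}(1-\alpha)\|x-z\|^2 .
\]
Letting $\alpha\to0$ gives
$h(x)-h(z)\ge\frac{\mu}{2}\|x-z\|^2-\|v\|_*\|x-z\|\ge-\frac{1}{2\mu}\|v\|_*^2$.

The bound is expressed through the quantities
\[
  \mu_k=A_k\sigma+\gamma_k\beta,\qquad
  b_k=\frac{a_k^2}{2\mu_k}\|w_k\|_*^2,\qquad
  B_k=\sum_{\ell=0}^k\E[b_\ell].
\]

\begin{theorem}[{\cite[Theorem~1]{KS}}]\label{thm:main}
For any solution $x_*$ of \eqref{eq:problem} and any $k\ge0$, the iterate $x_k$ of
(RQM) satisfies
\begin{equation}\label{eq:main}
  \E[F(x_k)]-F(x_*)\le\frac{\gamma_k}{A_k}\Psi(x_*)+\frac{B_k}{A_k}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\Psi(x_*)<\infty$, so that $x_*\in Q$. The model
\[
  m_k(x)=\bar f(x_k)+\langle\bar w_k,x-x_k\rangle+g(x)
\]
is convex, with $m_k\le F$ and $m_k(x_k)=F(x_k)$. Define functions on $Q$ by
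$U_{-1}=0$ and
\begin{equation}\label{eq:U}
  U_k(x)=U_{k-1}(x)+a_km_k(x)+(\gamma_k-\gamma_{k-1})\Psi(x)
  +a_k\langle w_k-\bar w_k,x-z_k\rangle+b_k .
\end{equation}
Up to a term that does not depend on $x$, $U_k(x)$ equals
$\langle s_k,x\rangle+A_kg(x)+\gamma_k\Psi(x)$. Hence $U_k$ is $\mu_k$-strongly
convex, and $z_k$ minimizes $U_k-\langle a_kw_k,\cdot\rangle$ by \eqref{eq:z}.

\medskip
\textbf{Induction:} We claim that, for every realization of the samples,
\begin{equation}\label{eq:claim}
  U_k(x)\ge A_kF(x_k)\qquad\text{for all }x\in Q.
\end{equation}
For $k=-1$ both sides are zero. If the claim holds for $k-1$, then
\begin{align*}
  U_k(x)
  &\ge U_k(z_k)-b_k
    &&\text{by \eqref{eq:near} with $v=a_kw_k$,}\\
  &\ge U_{k-1}(z_k)+a_km_k(z_k)
    &&\text{by \eqref{eq:U} and $(\gamma_k-\gamma_{k-1})\Psi(z_k)\ge0$,}\\
  &\ge A_{k-1}m_k(x_{k-1})+a_km_k(z_k)
    &&\text{by the claim for $k-1$ and $F\ge m_k$,}\\
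  &\ge A_km_k(x_k)=A_kF(x_k)
    &&\text{by \eqref{eq:avg} and convexity of $m_k$.}
\end{align*}

\textbf{Expectation:} By \eqref{eq:claim}, $U_k(x_*)$ is bounded below by the
constant $A_kF(x_*)$. So its expectation exists in $(-\infty,+\infty]$, and
Tonelli's theorem allows us to integrate over $\xi_k$ first. In \eqref{eq:U} only
$w_k$ and $b_k$ depend on $\xi_k$, so this integration removes the term with
$w_k-\bar w_k$. Since $m_k(x_*)\le F(x_*)$, we get
\[
  \E[U_k(x_*)]\le\E[U_{k-1}(x_*)]+a_kF(x_*)
  +(\gamma_k-\gamma_{k-1})\Psi(x_*)+\E[b_k].
\]
Iterating down to $U_{-1}=0$ and using \eqref{eq:claim}, we arrive at
\[
  A_k\,\E[F(x_k)]\le\E[U_k(x_*)]\le A_kF(x_*)+\gamma_k\Psi(x_*)+B_k. \qedhere
\]
\end{proof}

For completeness, we recover the two rates of~\cite{KS}, with the control
parameters chosen there. Suppose that, for some $G>0$,
\begin{equation}\label{eq:G}
  \E\left[\|w_k\|_*^2\right]\le G^2,\qquad k\ge0.
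\end{equation}

\begin{corollary}
Under \eqref{eq:G}, the choice $a_k=1$, $\gamma_k=\sqrt{k+1}$ yields
\[
  \E[F(x_k)]-F(x_*)\le\left(\Psi(x_*)+\frac{G^2}{\beta}\right)\frac{1}{\sqrt{k+1}},
  \qquad k\ge0.
\]
\end{corollary}

\begin{proof}
Here $A_k=k+1$ and $\mu_\ell\ge\beta\sqrt{\ell+1}$. We apply
Theorem~\ref{thm:main} with
\[
  B_k\le\frac{G^2}{2\beta}\sum_{\ell=0}^k\frac{1}{\sqrt{\ell+1}}
  \le\frac{G^2}{2\beta}\int_0^{k+1}\frac{\mathrm{d}t}{\sqrt t}
  =\frac{G^2}{\beta}\sqrt{k+1}. \qedhere
\]
\end{proof}

A strongly convex regularizer gives a faster rate, which is stated in~\cite{KS}
with $G^2/\sigma$ in place of $G^2/(2\sigma)$.

\begin{corollary}
Under \eqref{eq:G} and for $\sigma>0$, the choice $a_k=1$, $\gamma_k=\ln(2k+3)$
yields
\[
  \E[F(x_k)]-F(x_*)\le\left(\Psi(x_*)+\frac{G^2}{2\sigma}\right)
  \frac{\ln(2k+3)}{k+1},\qquad k\ge0.
\]
\end{corollary}

\begin{proof}
Now $A_k=k+1$ and $\mu_\ell\ge\sigma(\ell+1)$. Since $1/t$ is convex, we can apply
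Theorem~\ref{thm:main} with
\[
  B_k\le\frac{G^2}{2\sigma}\sum_{\ell=0}^k\frac{1}{\ell+1}
  \le\frac{G^2}{2\sigma}\int_{1/2}^{k+3/2}\frac{\mathrm{d}t}{t}
  =\frac{G^2}{2\sigma}\ln(2k+3). \qedhere
\]
\end{proof}

\section{Worst-case example}

As an illustration, we run (RQM) on a version of the classical hard instance of
nonsmooth optimization, cf.~\cite[Section~3.2.1]{Nes}, and find equality in
\eqref{eq:main}. Fix $N\ge0$ and let $e_0,\dots,e_N$ be the standard basis of the
Euclidean space $\R^{N+1}$. Let $g$ be the indicator function of the unit ball, and
take
\[
  \bar f(x)=\max_{0\le i\le N}\langle e_i,x\rangle,\qquad
  \Psi(x)=\frac12\|x\|^2,\qquad a_k=1,\qquad\gamma_k=\sqrt{N+1},
\]
so that $\sigma=0$ and $\beta=1$. The oracle is deterministic and returns $e_i$ for
the smallest index $i$ attaining the maximum.

Suppose that $k\le N$ and $w_\ell=e_\ell$ for all $\ell<k$. Then
$z_\ell=-(e_0+\dots+e_{\ell-1})/\sqrt{N+1}$ for $\ell\le k$. The mean $x_k$ of
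these points is negative in the coordinates $0,\dots,k-1$ and zero in the others.
Hence $w_k=e_k$ and $F(x_k)=0$, and by induction this holds for all $k\le N$.

The largest coordinate of a point in the unit ball is at least $-1/\sqrt{N+1}$, so
$x_*=-(e_0+\dots+e_N)/\sqrt{N+1}$ is a solution. We have $\Psi(x_*)=\frac12$ and
$B_N=\frac12\sqrt{N+1}$, and therefore
\[
  F(x_N)-F(x_*)=\frac{1}{\sqrt{N+1}}
  =\frac{\gamma_N}{A_N}\Psi(x_*)+\frac{B_N}{A_N}.
\]
Thus, for each number of iterations, there is an instance on which the bound of
Theorem~\ref{thm:main} is attained.

\end{document}
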